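# Robust Assignments with Simultaneous Node Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unit-cost node-robust assignment problem, one selects as few machines as possible so that all jobs can be assigned to distinct machines in every failure scenario of a given list. For scenarios consisting of one machine, Adjiashvili, Bindewald and Michaels gave a 2-approximation. They gave a 1.75-approximation for uniform instances, in which every machine is vulnerable.

We determine how far these guarantees extend to scenarios of at most $k$ machines. For every fixed $k\ge2$ and $\varepsilon>0$, the problem is NP-hard to approximate within $\lfloor k/2\rfloor+1-\varepsilon$, even on uniform instances whose graph is a tree. This is optimal up to an additive one: we give a $(\lfloor k/2\rfloor+2)$-approximation for all unit-cost instances, improving on the ratio $k+1$ that follows from known results. For uniform instances with $k=2$ we give a 2-approximation, so their approximation threshold is exactly 2 unless P = NP.

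**Keywords.** assignment problems ♦ bulk-robustness ♦ hardness of approximation ♦ approximation algorithms

## 1 Introduction

A plan that is fixed before failures are known must contain spare resources. Adjiashvili, Bindewald and Michaels [1] studied how many are needed when jobs are assigned to machines and machines may fail. Their model follows the bulk-robust framework [2], in which the sets of resources that can fail together are listed in the input. With unit costs, the problem is the following.

**Problem (The unit-cost Node-Robust Assignment Problem, card-V-RAP).**

- *Input:* A bipartite graph $G=(U\,\dot\cup\,W,E)$ with jobs $U$ and machines $W$, and a nonempty explicit list $\mathcal F\subseteq 2^W$ of scenarios.
- *Output:* A smallest set $X\subseteq W$ such that $G[U\cup(X\setminus F)]$ has a $U$-perfect matching for every $F\in\mathcal F$.

We call a set with this matching property *robust*. Robustness can be tested in polynomial time, and we assume that $W$ is robust. An instance has *width* $k$ if every scenario contains at most $k$ machines. It is *uniform* if every machine belongs to some scenario.

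The results of [1] concern width one. They include a 2-approximation, a 1.75-approximation for uniform instances, and a proof that there is no PTAS unless P = NP. In practice, failures often come in groups, for example when two machines share a power supply. We ask which guarantees survive for larger width. Table 1 gives the answers.

| Instances | NP-hard to approximate within | Guarantee |
|---|---|---|
| width 1, from [1] | some constant $>1$ | $2$ ($1.75$ if uniform) |
| width $k\ge2$, earlier work | some constant $>1$ [1] | $k+1$ [4, 12] |
| fixed width $k\ge2$ | $\lfloor k/2\rfloor+1-\varepsilon$ [Thm. 1] | $\lfloor k/2\rfloor+2$ [Thm. 6] |
| width 2, uniform | $2-\varepsilon$ [Thm. 1] | $2$ [Thm. 7] |

*Table 1: Bounds for card-V-RAP that depend only on the width. The last two rows are proved here.*

Unless P = NP, the ratio 1.75 is therefore lost as soon as two machines may fail together. On uniform instances the ratio 2 extends to width two, where it is best possible. From width four on, no ratio below 3 can be achieved.

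Both bounds involve $k/2$ for the same reason. A scenario can remove $\lfloor k/2\rfloor$ machines from each of two jobs that share one spare machine, and this suffices to encode Label Cover. Conversely, once every job has slightly more than $k/2$ machines of its own, only the Hall conditions of single jobs need further attention.

We do not improve the bounds for width one. For width at least three, and for non-uniform instances of width two, an additive gap of one remains.

Section 2 reviews related work. Section 3 proves the lower bound and the general upper bound. Section 4 treats uniform instances of width two.

*Notation.* We write $n=|U|$ and denote the size of an optimal solution by $\mathrm{OPT}$. Clearly $\mathrm{OPT}\ge n$. The neighborhood of $T\subseteq U$ is $N(T)$, and $x(S)=\sum_{w\in S}x_w$. By Hall's theorem, $X$ is robust if and only if

$$|(N(T)\cap X)\setminus F|\ge |T|\qquad\text{for all }T\subseteq U,\ F\in\mathcal F. \tag{1}$$

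A set $X$ has *surplus* $s$ if $|N(T)\cap X|\ge|T|+s$ for all nonempty $T\subseteq U$. In a uniform instance every robust set has surplus 1. Throughout, we put

$$q=\lfloor k/2\rfloor,\qquad \alpha=q+1.$$

## 2 Related work

Robust sets are bulk-robust bases of a transversal matroid. For arbitrary costs and width, Adjiashvili, Stiller and Zenklusen [2] give an $O(\log n+\log|\mathcal F|)$-approximation. For fixed width, the logarithmic hardness in [1] therefore settles the weighted problem up to a constant factor. Bounded width has also been studied in network design; see Chekuri and Jain [7].

For unit costs and width $k$, the union of $k+1$ successively chosen disjoint maximal independent sets is robust and has at most $(k+1)n$ elements. This argument appears in Bentert et al. [4, Prop. 3], and for explicit scenarios in Kundu, Nandi and Saurabh [12, Lemma 1]. It yields the best earlier ratio in terms of $k$ that we know of. Both papers focus on parameterized complexity. In particular, [12] proves W[1]-hardness for scenarios of two elements.

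When any $k$ machines may fail, robustness is the same as surplus $k$; see Laroche et al. [13] and Bindewald [5, Ch. 4]. Saurav [16] studies an online version of that model and measures deficits by hypothetical private machines, as we do in Section 4.

We use several known techniques. Decoding short lists of labels is standard in hardness proofs for covering problems [14]. Separating only the inequalities needed for rounding is due to Carr et al. [6]. Rounding up a sparse extreme point follows Gabow et al. [9]. Section 4 combines a greedy phase with a matching phase, as Goldschmidt, Hochbaum and Yu [10] do for set cover. Like Cheriyan and Thurimella [8], it first solves a degree-constrained problem and then completes the solution.

## 3 Hardness and approximability of card-V-RAP of width k

### 3.1 Hardness for card-V-RAP

We reduce from the following problem.

**Problem (Label Cover).**

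- *Input:* A simple bipartite graph with sides $U,V$ in which all nodes of $U$ have the same positive degree, alphabets $\Sigma,\Gamma$, and a map $\pi_{uv}:\Sigma\to\Gamma$ for each edge $uv$.
- *Output:* Labels $\lambda(u)\in\Sigma$ and $\lambda(v)\in\Gamma$ maximizing the fraction of edges with $\pi_{uv}(\lambda(u))=\lambda(v)$. The maximum is the *value* of the instance.

By the PCP theorem [3] and parallel repetition [15], for every $\delta>0$ there are constant-size alphabets for which it is NP-hard to distinguish value 1 from value at most $\delta$. By duplicating labels and taking disjoint copies, we may assume that $|\Sigma|>q$ and that $|U|$ exceeds any prescribed constant.

Let $k\ge2$. We construct an instance of card-V-RAP with job set $U$ in three steps.

- **(T1)** For each $u\in U$ and $\ell\in\Sigma$, introduce a machine $(u,\ell)$ adjacent only to $u$. Introduce one further machine $z$ adjacent to all jobs.
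- **(T2)** Make every single machine a scenario.
- **(T3)** For all distinct $u,u'\in U$ with a common neighbor $v\in V$, and all $L,L'\subseteq\Sigma$ with $1\le|L|,|L'|\le q$ and $\pi_{uv}(L)\cap\pi_{u'v}(L')=\emptyset$, add the scenario $(\{u\}\times L)\cup(\{u'\}\times L')$.

The graph is a tree. The instance is uniform, has width $k$, and has polynomial size. The set of all machines is robust because $|\Sigma|>q$.

**Theorem 1.** *Fix $k\ge2$ and $\varepsilon>0$. For uniform instances of card-V-RAP of width $k$ whose graph is a tree, it is NP-hard to distinguish between*

$$\mathrm{OPT}=n+1\qquad\text{and}\qquad \mathrm{OPT}\ge(\lfloor k/2\rfloor+1-\varepsilon)\,n .$$

*Consequently, unless P = NP, no polynomial-time algorithm achieves a constant ratio smaller than $\lfloor k/2\rfloor+1$ on these instances.*

*Proof.* Apply the construction with $\delta=\varepsilon/(q^2(q+1))$.

*Value 1.* Let $\lambda$ satisfy all edges, and put $X=\{z\}\cup\{(u,\lambda(u)):u\in U\}$. A scenario from (T3) cannot contain both $(u,\lambda(u))$ and $(u',\lambda(u'))$, since $\lambda(v)$ would then lie in both projections. So every scenario removes at most one machine of $X$. If a job loses its machine, it takes $z$. Hence $X$ is robust. Every robust set has surplus 1, so $\mathrm{OPT}=n+1$.

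*Value at most $\delta$.* Let $X$ be robust and put $L_u=\{\ell:(u,\ell)\in X\}$. These lists are nonempty because $\{z\}$ is a scenario. Let $S=\{u:|L_u|\le q\}$. If $u,u'\in S$ have a common neighbor $v$, then

$$\pi_{uv}(L_u)\cap\pi_{u'v}(L_{u'})\ne\emptyset .$$

This is trivial for $u=u'$. For $u\neq u'$, disjoint projections would give a scenario in (T3) that leaves only $z$ for the two jobs.

Label each $u\in S$ uniformly at random from $L_u$. For each $v\in V$ with a neighbor in $S$, fix one such neighbor $u'$ and label $v$ independently and uniformly from $\pi_{u'v}(L_{u'})$. Label the other nodes arbitrarily.

Every edge incident to $S$ is satisfied with probability at least $1/q^2$. These edges form a fraction $|S|/n$ of all edges, so $|S|\le\delta q^2n$. Therefore

$$|X|\ge(q+1)(n-|S|)\ge(q+1-\varepsilon)\,n .$$

The last assertion follows because $\varepsilon$ is arbitrary and $n$ can be taken arbitrarily large. ∎

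### 3.2 A (⌊k/2⌋+2)-approximation for card-V-RAP

The algorithm scales a fractional solution by $\alpha$ and rounds it at a cost of at most one machine per job.

We first set aside the jobs that cannot receive enough machines of their own. Let $U_0$ be the largest minimizer of the submodular function $S\mapsto|N(S)|-\alpha|S|$ on the subsets of $U$. It can be found by a minimum cut computation. Put

$$W_0=N(U_0),\qquad U_1=U\setminus U_0,\qquad W_1=W\setminus W_0,\qquad N_1(T)=N(T)\cap W_1 .$$

Comparing $U_0$ with $\emptyset$ and with $U_0\cup T$ gives

$$|W_0|\le\alpha|U_0|,\qquad |N_1(T)|\ge\alpha|T|+1\quad(\emptyset\ne T\subseteq U_1). \tag{2}$$

For $T\subseteq U$ we write $T_0=T\cap U_0$ and $T_1=T\cap U_1$.

Our solutions will contain $W_0$. For such a set $X$, robustness of $W$ gives $|(N(T_0)\cap X)\setminus F|\ge|T_0|$. Since $N(T_0)$ and $N_1(T_1)$ are disjoint, (1) holds for $T$ and $F$ whenever

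$$|(N_1(T_1)\cap X)\setminus F|\ge|T_1|. \tag{3}$$

Call a set $D\subseteq W$ *hard* if $(W\setminus D)\cup Q$ is not robust for any $Q\subseteq D$ with $|Q|\le1$. This can be tested in polynomial time. Supersets of robust sets are robust, so every robust set contains at least two machines of every hard set.

For $x\in[0,1]^W$ and $u\in U_1$, put

$$Z(x)=\{w:x_w\ge1/\alpha\},\qquad D_u(x)=N_1(u)\setminus Z(x).$$

We call $x$ *acceptable* if it satisfies two conditions:

- $x(N(T))\ge|T|$ for all $T\subseteq U$;
- $x(D_u(x))\ge2$ for every $u\in U_1$ such that $D_u(x)$ is hard.

**Lemma 2.** *An acceptable $x$ with $x(W)\le\mathrm{OPT}$ can be found in polynomial time.*

*Proof.* Let $P_\tau\subseteq[0,1]^W$ be defined by $x(W)\le\tau$, by $x(N(T))\ge|T|$ for all $T$, and by $x(D)\ge2$ for all hard sets $D$. For $\tau=n,n+1,\dots$, run the ellipsoid method [11] to decide whether $P_\tau$ is empty.

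At each queried point, check the bounds on the coordinates, the budget, the Hall inequalities (by minimum cut), and the inequalities for those sets $D_u(x)$ that are hard. If a check fails, we have a separating inequality. Otherwise we stop with an acceptable point. Any point of $P_\tau$ that the method returns is also acceptable. Since $P_{\mathrm{OPT}}$ is nonempty, we stop with $\tau\le\mathrm{OPT}$. ∎

Fix such an $x$, and write $Z=Z(x)$ and $D_u=D_u(x)$. A job $u\in U_1$ is *hard* if $D_u$ is hard, and *easy* otherwise. For each easy job, fix $Q_u\subseteq D_u$ with $|Q_u|\le1$ such that $(W\setminus D_u)\cup Q_u$ is robust. Consider the linear program

$$
\begin{array}{lll}
\min & y(W)\\
\text{s.t.} & y(N_1(T))\ge\alpha|T| & (T\subseteq U_1),\\
& y(N_1(u))\ge k+1 & (u\in U_1\text{ hard}),\\
& y_w=1 & (w\in W_0\cup Z),\\
& y\in[0,1]^W.
\end{array}\tag{LP}
$$

Its constraints can be separated by minimum cut, so an optimal vertex can be computed in polynomial time.

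**Lemma 3.** *(LP) has a feasible solution of value at most $\alpha\,x(W)$.*

*Proof.* Form a network with arcs of capacity $\alpha$ from a source to the jobs, infinite capacities along $E$, and arcs of capacity 1 from the machines to a sink. The *load* of a machine is the flow on its arc to the sink.

By the choice of $U_0$, the source together with $U_0\cup W_0$ is the source side of a minimum cut. Every maximum flow thus has load 1 on $W_0$ and sends $\alpha$ units from each job of $U_1$ into $W_1$.

Since $x$ satisfies the Hall inequalities, each job can send one unit to its neighbors so that the resulting loads $b$ satisfy $b\le x$. Multiply this flow by $\alpha$ and reduce it at overloaded machines. This gives a feasible flow with loads $\min\{1,\alpha b_w\}$.

Augment it to a maximum flow along simple paths, which never decreases a load. The final loads $f$ satisfy $f_w\ge\min\{1,\alpha b_w\}$ and $f(W)\le\alpha n=\alpha\,b(W)$. Define

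$$y_w=\max\bigl\{f_w,\ \min\{1,\alpha x_w\}\bigr\}.$$

Then $y_w\le f_w+\alpha(x_w-b_w)$, and hence $y(W)\le\alpha\,x(W)$.

From $y\ge f$ we obtain the first family of constraints and $y=1$ on $W_0$. By definition, $y=1$ on $Z$. For a hard job $u$ we have $y(D_u)\ge\alpha\,x(D_u)\ge2\alpha\ge k+1$. ∎

**Algorithm 1.**

1. Compute $U_0$ and the vector $x$ of Lemma 2.
2. Compute an optimal vertex $y$ of (LP). Let $Y=\{w:y_w>0\}$ and $\Phi=\{w:0<y_w<1\}$. Let $H$ be the set of hard jobs with a neighbor in $\Phi$.
3. For each $u\in U_1\setminus H$, select at most one machine. If $u$ is easy and $Q_u\not\subseteq Y$, select the machine in $Q_u$. Otherwise select any machine of $N_1(u)\setminus Y$, if there is one.
4. Return the set $X$ consisting of $Y$ and the selected machines.

**Lemma 4.** $|Y|\le y(W)+|H|$.

*Proof.* Let $\mathcal T$ be the family of sets $T\subseteq U_1$ with $y(N_1(T))=\alpha|T|$. For $S,T\in\mathcal T$,

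$$
\begin{aligned}
\alpha|S|+\alpha|T|&=y(N_1(S\cup T))+y(N_1(S)\cap N_1(T))\\
&\ge y(N_1(S\cup T))+y(N_1(S\cap T))\ \ge\ \alpha|S\cup T|+\alpha|S\cap T|.
\end{aligned}
$$

Equality holds throughout. Thus $S\cup T$ and $S\cap T$ belong to $\mathcal T$, and $y$ vanishes on $(N_1(S)\cap N_1(T))\setminus N_1(S\cap T)$. It follows that

$$\mathcal R=\{N_1(T)\cap\Phi:T\in\mathcal T\}$$

is closed under union and intersection. Each of its members has an integral $y$-sum.

Partition $\bigcup\mathcal R$ into classes of machines that lie in the same members of $\mathcal R$, and let $p$ be the number of classes. The class of $w$ is $R\setminus(R\cap R')$, where $R$ is the intersection of the members containing $w$ and $R'$ is the union of the other members. Its $y$-sum is therefore a positive integer, and so $y(\Phi)\ge p$.

Suppose $|\Phi|>p+|H|$. Then some nonzero vector supported on $\Phi$ sums to zero on every class and on $N_1(u)$ for every $u\in H$. Adding or subtracting a small multiple of it keeps $y$ feasible, which is impossible at a vertex. Hence

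$$|Y|-y(W)=|\Phi|-y(\Phi)\le|H|. \qquad ∎$$

**Lemma 5.** *The set $X$ returned by Algorithm 1 is robust.*

*Proof.* Fix $T\subseteq U$ and $F\in\mathcal F$. If $N(T)\subseteq X$, then (1) holds because $W$ is robust. Otherwise some $u\in T_1$ has $N_1(u)\not\subseteq X$, since $W_0\subseteq X$.

**Case 1:** $|T_1|\ge2$. Either $u\in H$, or a machine was selected for $u$ in step 3. In both cases $N_1(u)\cap X$ contains a machine $w$ with $y_w<1$. As $X$ contains the support of $y$, we get $|N_1(T_1)\cap X|>y(N_1(T_1))\ge\alpha|T_1|$. By integrality,

$$|N_1(T_1)\cap X|\ge\alpha|T_1|+1\ge|T_1|+2q+1\ge|T_1|+k,$$

which gives (3).

**Case 2:** $T_1=\{u\}$ and $u$ is hard. Then $|N_1(u)\cap X|\ge y(N_1(u))\ge k+1$, which gives (3).

**Case 3:** $T_1=\{u\}$ and $u$ is easy. The set $X'=(W\setminus D_u)\cup Q_u$ is robust. Since $N(T)\subseteq W_0\cup N_1(u)$, we have

$$N(T)\cap X'\subseteq W_0\cup Z\cup Q_u\subseteq X.$$

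So (1) for $X'$ implies (1) for $X$. ∎

**Theorem 6.** *For every instance of card-V-RAP of width $k\ge1$, Algorithm 1 returns a robust set of size at most*

$$(\lfloor k/2\rfloor+1)\,\mathrm{OPT}+n\ \le\ (\lfloor k/2\rfloor+2)\,\mathrm{OPT}.$$

*Its running time is polynomial even if $k$ is part of the input.*

*Proof.* All steps take polynomial time, and $X$ is robust by Lemma 5. Lemmas 2–4 give

$$|X|\le y(W)+|H|+|U_1\setminus H|\le\alpha\,\mathrm{OPT}+n. \qquad ∎$$

## 4 Two simultaneous failures

In this section we show that Theorem 1 is tight for $k=2$.

**Theorem 7.** *For uniform instances of card-V-RAP of width two, a robust set of size at most $\mathrm{OPT}+n\le2\,\mathrm{OPT}$ can be found in polynomial time.*

By Theorem 1, neither the ratio 2 nor the coefficient 1 of the additive term $n$ can be lowered unless P = NP.

The proof rests on a statement that does not involve scenarios. Call $X^*\subseteq W$ a *reference set* if it contains the machines of a $U$-perfect matching and at least two neighbors of every job. Every set with surplus 1 is a reference set.

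**Proposition 8.** *Let $G$ be a bipartite graph in which $W$ has surplus 2. In polynomial time one can find a set $Y$ with surplus 2 such that $|Y|\le|X^*|+|U|$ for every reference set $X^*$.*

### 4.1 Reduction to surplus two

*Proof of Theorem 7 from Proposition 8.* Use the decomposition (2) with $\alpha=2$, and let $X^*$ be an optimal solution. It has surplus 1.

If $U_1=\emptyset$, return $W_0$, which is robust and has at most $2n$ machines. If $U_0=\emptyset$, then $W$ has surplus 2 by (2), and Proposition 8 applies directly.

Otherwise, let $G'$ arise from $G[U_1\cup W_1]$ by adding one machine $z$, adjacent to every job of $U_1$ that has a neighbor in $W_0$. By (2), the machine set of $G'$ has surplus 2. Let $Y$ be the set that Proposition 8 gives for $G'$, and return $X=W_0\cup(Y\setminus\{z\})$.

*Size.* Since $X^*$ has surplus 1, there is a $U$-perfect matching into $X^*$ that avoids a chosen machine of $X^*\cap W_0$. It matches all of $U_0$ into $W_0$. Hence it matches at most

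$$r=|X^*\cap W_0|-1-|U_0|$$

jobs of $U_1$ into $W_0$. By (2), its edges between $U_1$ and $W_1$ can be augmented to a $U_1$-perfect matching into $W_1$. The augmentation uses at most $r$ additional machines.

These machines, together with $X^*\cap W_1$ and $z$, form a reference set of $G'$. Indeed, a job adjacent to $z$ has $z$ and its matched machine as neighbors, and every other job keeps all its neighbors in $X^*$. This reference set has size at most $\mathrm{OPT}-|U_0|$. Therefore

$$|X|\le2|U_0|+(\mathrm{OPT}-|U_0|)+|U_1|=\mathrm{OPT}+n.$$

*Robustness.* Fix $T$ and $F$ for which (3) fails, so that $T_1\ne\emptyset$. Since $Y$ has surplus 2 in $G'$ and $|F|\le2$, all of the following must hold:

- $z$ is adjacent to $T_1$;
- $|N_1(T_1)\cap X|=|T_1|+1$;
- $F$ consists of two machines of $W_1$.

In particular, no machine of $W_0$ fails. Moreover, $|N(T)\cap W_0|\ge|T_0|+1$. For $T_0\ne\emptyset$ this holds because $W$ has surplus 1, and for $T_0=\emptyset$ it holds because $z$ is adjacent to $T_1$. So $T$ retains at least $(|T_0|+1)+(|T_1|-1)=|T|$ neighbors in $X\setminus F$. ∎

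### 4.2 Admissible edge sets

From now on, $G$ is a graph as in Proposition 8 and $n=|U|$. Three private machines per job would give surplus 2 with $3n$ machines. We record in an edge set $A\subseteq E$ how machines are shared in order to save on this number.

Let $d(\cdot)$ and $N_A(\cdot)$ denote degrees and neighborhoods in $A$. A machine is *used* if it has an edge in $A$, and $W_A$ is the set of used machines. Define

$$\sigma(T)=|N_A(T)|+\sum_{u\in T}(2-d(u)),\qquad g(A)=|A|-|W_A|.$$

We call $g(A)$ the *gain* of $A$. The set $A$ is *admissible* if $d(u)\le3$ for every job $u$ and $\sigma(T)\ge2$ for every nonempty $T\subseteq U$. The empty set is admissible, and admissibility can be tested by submodular minimization.

Adding an edge $uw$ lowers $\sigma(T)$ by one if $u\in T$ and $w\in N_A(T)$. Otherwise it leaves $\sigma(T)$ unchanged. In particular, subsets of admissible sets are admissible.

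**Lemma 9.** *From an admissible $A$ one can compute in polynomial time a set $Y\subseteq W$ with surplus 2 and $|Y|\le3n-g(A)$.*

*Proof.* Give each job $u$ a further $3-d(u)$ virtual machines adjacent only to $u$. Together with $W_A$, these are $3n-g(A)$ machines. Every nonempty $T$ has at least $|T|+\sigma(T)\ge|T|+2$ neighbors among them. We eliminate the virtual machines one at a time, maintaining surplus 2.

Remove a virtual machine of a job $u$. Every nonempty $T$ still has at least $|T|+1$ selected neighbors. Call $T$ deficient if it has exactly this many. All deficient sets contain $u$, so by submodularity they are closed under intersection.

If there are deficient sets, compute the smallest one by minimum cut. Since $W$ has surplus 2, it has a neighbor in $W$ that is not yet selected. This machine is adjacent to every deficient set, so selecting it restores surplus 2. ∎

It remains to find an admissible set of gain at least $2n-|X^*|$.

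For an admissible $A$, call a nonempty set $T$ *tight* if $\sigma(T)=2$. Single jobs are tight. Since $\sigma$ is submodular, the union of two intersecting tight sets is tight. The maximal tight sets therefore partition $U$. We call them *blocks*; they can be computed by submodular minimization. Tight sets stay tight when $A$ is enlarged to another admissible set.

A job is *free* if $d(u)\le2$. A block is *open* if it contains at least two free jobs. A job with $d(u)\le1$ forms a block by itself, since removing it from a larger tight set would leave a set with $\sigma\le1$.

A *link* is a pair of edges $uw,u'w$ at an unused machine $w$. Adding it raises the gain by one and lowers $\sigma$ by one on exactly the sets containing both jobs. It preserves admissibility if and only if $u$ and $u'$ are free and lie in different blocks. We then call the link *available*.

### 4.3 The algorithm

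**Algorithm 2.**

1. Start with $A=\emptyset$. As long as it can be done admissibly, add one edge at a used machine or three edges at an unused machine.
2. If some available link has both its jobs in one open block after being added, add it and repeat this step.
3. Compute a largest set $M$ of available links, with distinct machines, in which each job $u$ occurs at most $3-d(u)$ times. If $A\cup M$ is admissible, return it.
4. Otherwise, order $M$ arbitrarily. Let $M'$ be the longest prefix for which $A\cup M'$ is admissible. The two jobs of the next link lie in one block $B$ of $A\cup M'$. Add to $A$ the links of $M'$ that have both jobs in $B$, and go to step 2.

**Lemma 10.** *Algorithm 2 runs in polynomial time. Whenever it reaches step 2, the set $A$ is admissible and has the following properties.*

- **(I1)** *Neither one edge at a used machine nor three edges at an unused machine can be added admissibly.*
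- **(I2)** *Every used machine either has degree at least three, or has degree two with both its jobs in one open block.*

*Proof.* Both properties hold after step 1.

For (I1), recall that subsets of admissible sets are admissible. An addition forbidden by (I1) would thus already have been possible at the end of step 1. This includes a third edge at the machine of a link, since all three edges could have been added together.

For (I2), consider step 4. Links with at most one job in $B$ do not affect $\sigma(B)$, so $B$ is tight for the new set $A$. It was not tight before, because the next link of $M$ was available. Hence at least one link is added. The two jobs of the next link lie in $B$ and are still free.

In both steps 2 and 4, therefore, all added links lie inside one tight set with two free jobs. A previously open block either merges with this set or is disjoint from it and keeps its free jobs. This proves (I2).

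Each round adds edges and $|A|\le3n$, so there are $O(n)$ rounds. It remains to implement step 3, which we do by a maximum matching in an auxiliary graph:

- Take $3-d(u)$ copies of each job $u$.
- For each unused machine $w$, take two adjacent nodes $w',w''$.
- For each block $B$ containing a free neighbor of $w$, take two adjacent nodes $s_{wB},t_{wB}$. Join $s_{wB}$ to $w'$ and $w''$, and join $t_{wB}$ to the copies of all neighbors of $w$ in $B$.

Let $c$ be the total number of pairs $w'w''$ and $s_{wB}t_{wB}$. These pairs form a matching. Augmenting it gives a maximum matching that covers every node except possibly some job copies.

In any matching that covers these nodes, each machine $w$ either matches no job copy or matches exactly two, from different blocks. Such a matching of size $c+j$ thus describes a choice of $j$ links allowed in step 3. Conversely, every allowed choice of $j$ links gives a matching of size $c+j$. ∎

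### 4.4 The gain of the returned set

**Lemma 11.** *For every reference set $X^*$, the set returned by Algorithm 2 has gain at least $2n-|X^*|$.*

*Proof.* Let $A$ and $M$ be the sets in the last execution of step 3. Degrees, blocks and used machines refer to $A$. Fix a $U$-perfect matching $\mu$ into $X^*$. For each job $u$, fix a second neighbor $\mu'(u)\in X^*$.

Give an edge $uw\in A$ the value $1$ if $w\in X^*$, and the value $1-1/d(w)$ otherwise. The total value is $g(A)+|W_A\cap X^*|$. For a block $B$, let $\operatorname{val}(B)$ be the total value of the edges at its jobs. Since $B$ is tight,

$$\operatorname{val}(B)\ge\sum_{u\in B}d(u)-|N_A(B)\setminus X^*|=2|B|-2+|N_A(B)\cap X^*|. \tag{4}$$

If $B$ is not open, then by (I2) all machines in $N_A(B)$ have degree at least three. In that case

$$\operatorname{val}(B)\ge\tfrac23\sum_{u\in B}d(u). \tag{5}$$

Finally,

$$\text{every used neighbor }w\text{ in }G\text{ of a free job }u\in B\text{ belongs to }N_A(B). \tag{6}$$

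This is clear if $uw\in A$. Otherwise (I1) forbids adding $uw$, so some tight set $T\ni u$ has $w\in N_A(T)$, and $T\subseteq B$.

**Claim 1.** *For each block $B$ there is a set $K_B$ of edges from $B$ to distinct unused machines of $X^*$, with at most $3-d(u)$ edges at each job $u$, such that $\operatorname{val}(B)+|K_B|\ge2|B|$.*

We distinguish four cases.

- *$B$ has no free job.* Take $K_B=\emptyset$ and apply (5).
- *$B=\{u\}$ with $d(u)\le1$.* Let $K_B$ consist of those of the edges $u\mu(u)$, $u\mu'(u)$ whose machine is unused. By (6), the remaining ones among these two machines lie in $N_A(B)\cap X^*$. Apply (4).
- *$B$ is open.* Choose two free jobs $u,u'\in B$ and argue in the same way with $u\mu(u)$ and $u'\mu(u')$.
- *$B$ has exactly one free job $u$, and $d(u)=2$.* If both $\mu(u)$ and $\mu'(u)$ are used, take $K_B=\emptyset$ and apply (4) and (6). Otherwise let $K_B$ consist of one edge from $u$ to an unused one of them, and call $B$ *special*.

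For a special block, (5) gives the stronger bound

$$\operatorname{val}(B)+|K_B|\ge\tfrac23(3|B|-1)+1=2|B|+\tfrac13 .$$

This proves Claim 1. Let $K=\bigcup_BK_B$, and let $t$ be the number of special blocks. Summing over all blocks yields

$$g(A)+|W_A\cap X^*|+|K|\ge2n+t/3. \tag{7}$$

**Claim 2.** *If a machine $w$ has at least three edges in $K$, then it has exactly three, and they come from special blocks.*

Let $u_1,u_2,u_3$ be any three neighbors of $w$ in $K$. They are free and lie in different blocks. By (I1), adding the three edges to $w$ pushes $\sigma(T)$ below 2 for some $T$. No tight set contains two of these jobs. Hence $T$ contains all three and $\sigma(T)=3$.

The link $\{u_1w,u_2w\}$ is available, and adding it makes $T$ tight. The resulting block $B'\supseteq T$ contains the free job $u_3$ and the old blocks of $u_1$ and $u_2$. Step 2 does not apply, so $u_3$ is the only free job of $B'$ after the addition.

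It follows that $d(u_1)=d(u_2)=2$ and that their old blocks contain no other free job. These blocks are therefore special, and by symmetry so is the block of $u_3$. A fourth neighbor $u_4$ of $w$ in $K$ would be a second free job of $B'$, by the same argument applied to $u_1,u_2,u_4$. This proves Claim 2.

A special block contributes only one edge to $K$. So at most $t/3$ machines have three edges in $K$.

From each machine with at least two edges in $K$, take two of them as a link. These links are an allowed choice in step 3. All machines of $K$ lie in $X^*\setminus W_A$, and therefore

$$|M|\ge|K|-|X^*\setminus W_A|-t/3 .$$

Together with (7), this gives $g(A\cup M)=g(A)+|M|\ge2n-|X^*|$. ∎

*Proof of Proposition 8.* Apply Lemma 9 to the set returned by Algorithm 2. By Lemma 11, the result has at most $3n-(2n-|X^*|)=|X^*|+n$ machines. The running time is polynomial by Lemmas 9 and 10. ∎
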